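# Delayed Imitation Bounds by a Single Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that sees its environment late can still imitate an expert that sees it on time. Liotet, Maran, Bisi and Restelli (2022) bounded the resulting loss in terms of the smoothness of the expert and the spread of the agent's belief. We give a simpler proof of their theorem, with the same constant and for every real delay. It compares two independent states drawn from one belief. It needs no recursion on the value gap, no lemma on the Wasserstein distance, and no separate argument for non-integer delays. The same draw shows that, if the expert's $Q$ function is Lipschitz in the state, the expert policy need not be smooth.

## 1. Introduction

A policy in reinforcement learning (RL) usually takes the current state as input. When sensing or actuation takes time, that state is unavailable, and the agent can only form a belief about it. One remedy is to train an expert without delay and then imitate it using delayed information. The main theorem of Liotet et al. (2022, Section 6) bounds what an ideal imitator of this kind loses.

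Their proof has two stages. The first derives a recursion for the value gap and unrolls it into a delayed performance difference lemma. The second bounds each term through the Wasserstein distance between the expert and a mixture of its action distributions.

We replace both stages with one random experiment. Two states are drawn from the same belief. The reward and the transition are evaluated at the first, and the expert is queried at the second. Up to a factor $1-\gamma$, the value gap equals the expected cost of this one mismatch, and the Lipschitz hypotheses bound that cost directly.

Sections 2 and 3 fix the setting, and Section 4 credits earlier work. The results are stated in Section 5. Appendix A.1 contains the entire proof of the theorem.

## 2. Preliminaries

**Reinforcement Learning.** Consider a Markov decision process (MDP) with metric state and action spaces $\mathcal S,\mathcal A$, transition kernel $p$, mean reward $r$ and discount $\gamma\in[0,1)$. All functions and kernels are assumed measurable. We fix a stationary expert $\pi_E$, not necessarily optimal. Its value functions $V=V^{\pi_E}$ and $Q=Q^{\pi_E}$ are taken to be well defined and finite, and they satisfy

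$$
V(s)=\int Q(s,a)\,\pi_E(da|s),\qquad Q(s,a)=r(s,a)+\gamma\int V(s^+)\,p(ds^+|s,a). \tag{1}
$$

We write $P_a$ for the kernel $p(\cdot|\cdot,a)$. Products of kernels are read from left to right. Thus $\delta_zP_aP_{a'}$ is the law of the state reached from $z$ by playing $a$ and then $a'$.

**Lipschitz MDPs.** We abbreviate "$L$-Lipschitz continuous" as $L$-LC. As in Liotet et al. (2022), the Wasserstein distance is defined by

$$
\mathcal W(\mu,\nu)=\sup_{f\ 1\text{-LC}}\Big|\int f\,d\mu-\int f\,d\nu\Big|.
$$

The expert is $L_\pi$-LC if $\mathcal W(\pi_E(\cdot|s),\pi_E(\cdot|s'))\le L_\pi\operatorname{dist}(s,s')$ for all $s,s'$. An MDP is Lipschitz if $r$ and $p$ are Lipschitz in $(s,a)$, the latter with respect to $\mathcal W$.

## 3. Problem definition

**Delays.** We write the model of Liotet et al. (2022, Sections 3 and 5.4) in kernel notation. For a delay $\Delta>0$, let $m=\lceil\Delta\rceil$ and $\theta=\Delta-m+1\in(0,1]$. Each action is applied for one unit of time. The instant at which the state is recorded cuts that unit into two parts, so that

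$$
P_a=G_aF_a. \tag{2}
$$

Here $G_a$ applies $a$ for time $1-\theta$, and $F_a$ applies it for the remaining time $\theta$. For an integer delay, $G_a$ is the identity and $F_a=P_a$.

For $\Delta\in(0,1)$, these kernels are the $b_{1-\Delta}$ and $b_\Delta$ of Liotet et al. Their two interleaved MDPs share the kernel $p$, so the two parts compose to $P_a$ in either order. The order in (2) is the one their proof also uses.

An *augmented state* $x=(z,a_1,\dots,a_m)\in\mathcal X=\mathcal S\times\mathcal A^m$ lists the last observed state and the pending actions. Its *belief* is the law of the state on which the next action will act:

$$
b_x=\delta_zF_{a_1}P_{a_2}\cdots P_{a_m}. \tag{3}
$$

Playing $a_{m+1}$ at $x$ earns $\tilde r(x,a_{m+1})=\int r(s,a_{m+1})\,b_x(ds)$. The augmented transition $\tilde p$ then leads to

$$
x^+=(z^+,a_2,\dots,a_{m+1}),\qquad z^+\sim\delta_zF_{a_1}G_{a_2}. \tag{4}
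$$

For $\Delta=0$, we have $\mathcal X=\mathcal S$, $b_x=\delta_x$ and $\tilde p=p$.

**Imitating an undelayed policy.** The ideal imitator averages the expert over the belief:

$$
\tilde\pi(\cdot|x)=\int\pi_E(\cdot|s)\,b_x(ds).
$$

Let $(x_t,u_t)_{t\ge0}$ be its augmented states and actions, starting from $x_0=x$. Its value and discounted state distribution are

$$
V^{\tilde\pi}(x)=\sum_{t\ge0}\gamma^t\,\mathbb E\,\tilde r(x_t,u_t),\qquad d_x^{\tilde\pi}=(1-\gamma)\sum_{t\ge0}\gamma^t\operatorname{Law}(x_t). \tag{5}
$$

The spread of the belief is

$$
\sigma_b^x=\mathbb E_{y\sim d_x^{\tilde\pi}}\ \mathbb E_{(s,s')\sim b_y\otimes b_y}\big[\operatorname{dist}(s,s')\big].
$$

**Integrability convention.** We take $V(s)$ and $r(s,a)$ to be integrable when $y\sim d_x^{\tilde\pi}$ and $(s,a)\sim b_y\otimes\tilde\pi(\cdot|y)$. This is automatic for bounded rewards. Liotet et al. leave convergence implicit. Appendix B shows that some condition is necessary, and also covers the weaker tail condition on which their argument relies.

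## 4. Related works

The closest work is the original proof (Liotet et al., 2022, Appendices A.1 and B), which adapts the performance difference lemma of Kakade and Langford (2002). The analysis reappears in Liotet (2023, Chapter 5). Wu et al. (2024) follow the same scheme to compare two different delays. Appendix C of Liotet et al. offers a second route, through state distributions on a higher-order MDP. It requires a contraction hypothesis and gives a different constant.

A second line of work concerns undelayed MDPs and supplies our tools. The balance equation for the discounted state distribution is the constraint of the dual linear program (Puterman, 1994, Section 6.9). It also appears in Appendix C of Liotet et al. Integrating a value function against it is a known way to obtain performance difference identities (Achiam et al., 2017). Maran et al. (2023) apply the definition of $\mathcal W$ directly to $Q(s,\cdot)$, as we do.

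Finally, the literature on partial observability studies experts that are queried at an incorrect state. Zhang et al. (2020) consider adversarial perturbations. Song et al. (2025) read the belief-averaged policy as the expert evaluated at a belief sample, and bound its error in total variation. We use the same reading. Bozkurt et al. (2026) bound the finite-horizon loss of an optimal expert evaluated at a state estimate, without assuming that the expert is Lipschitz.

Our contribution is to combine these known devices with the factorization (2), so that the intermediate results of the original proof are no longer needed.

## 5. Theoretical analysis

The quantity to be bounded is the gap

$$
I(x)=\mathbb E_{s\sim b_x}[V(s)]-V^{\tilde\pi}(x).
$$

Both results of this section are proved in Appendix A.

**Theorem 1** (Liotet et al., 2022). *Let $\Delta\in\mathbb R_{\ge0}$. Suppose that $\pi_E$ is $L_\pi$-LC and that $Q(s,\cdot)$ is $L_Q$-LC for every $s$. Then, for every $x\in\mathcal X$,*

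$$
|I(x)|\le\frac{L_QL_\pi}{1-\gamma}\,\sigma_b^x.
$$

The original statement bounds $I(x)$ from above, and the absolute value costs nothing more. It also assumes a Lipschitz MDP, which neither proof uses. Its footnote asks for smoothness of $Q$ in the action only, and Theorem 1 includes that refinement.

The two belief samples in our proof have the same law. Using this symmetry moves the smoothness requirement from the action to the state.

**Corollary 2.** *Suppose that $Q(\cdot,a)$ is $L$-LC for every $a$. Then, with no smoothness assumption on $\pi_E$,*

$$
|I(x)|\le\frac{L}{1-\gamma}\,\sigma_b^x.
$$

*In particular, if $Q$ is $L_Q$-LC in both arguments, the factor $L_\pi$ in Theorem 1 can be replaced by $\min\{1,L_\pi\}$.*

The constant in Theorem 1 is attained on the example that Liotet et al. use for their lower bound. There the dynamics are linear with Gaussian noise, $r(s,a)=-L_Q|L_\pi s+a|$, and the expert plays $-L_\pi s$, so $V=0$. Querying the expert at $s'$ when the state is $s$ earns exactly $-L_QL_\pi|s-s'|$, which gives equality.

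## 6. Conclusion

The loss of the ideal delayed imitator is, up to the effective horizon, the cost of querying the expert once at an independent copy of the current state. The delay enters the argument only through the associativity of a product of kernels, so integer and non-integer delays are handled together.

## A. Bounding the Value Function via a Single Draw

### A.1. Proof of Theorem 1

For $\Delta=0$ the imitator is the expert, so assume $\Delta>0$. Draw in turn, with fresh randomness each time,

$$
y\sim d_x^{\tilde\pi},\qquad (s,s')\sim b_y\otimes b_y,\qquad a\sim\pi_E(\cdot|s'),\qquad s^+\sim p(\cdot|s,a),\qquad y^+\sim\tilde p(\cdot|y,a).
$$

Given $y$, the action $a$ has law $\tilde\pi(\cdot|y)$ and is independent of $s$. The definitions therefore give $\mathbb E\,r(s,a)=(1-\gamma)V^{\tilde\pi}(x)$ and $\mathbb E\operatorname{dist}(s,s')=\sigma_b^x$.

Write $y=(z,a_1,\dots,a_m)$ and $a_{m+1}=a$. By (2)–(4),

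$$
\mathbb E[b_{y^+}\mid y,a]=\delta_zF_{a_1}\underbrace{G_{a_2}F_{a_2}}_{P_{a_2}}P_{a_3}\cdots P_{a_{m+1}}=b_yP_a=\operatorname{Law}(s^+\mid y,a). \tag{6}
$$

Separating the term $t=0$ of $d_x^{\tilde\pi}$ in (5) gives $\operatorname{Law}(y)=(1-\gamma)\delta_x+\gamma\operatorname{Law}(y^+)$. Apply the kernel $b$ to both sides and use (6):

$$
\operatorname{Law}(s)=(1-\gamma)\,b_x+\gamma\operatorname{Law}(s^+). \tag{7}
$$

Since $V$ is integrable for the left side of (7), it is integrable for each term on the right. Integrating it and using (1), we obtain

$$
(1-\gamma)I(x)=\mathbb E\big[V(s)-\gamma V(s^+)-r(s,a)\big]=\mathbb E\big[V(s)-Q(s,a)\big]. \tag{8}
$$

Given $(s,s')$, the action has law $\pi_E(\cdot|s')$. By (1), the definition of $\mathcal W$ and the two Lipschitz hypotheses,

$$
\begin{aligned}
\big|\mathbb E[V(s)-Q(s,a)\mid s,s']\big|
&=\Big|\int Q(s,\cdot)\,d\pi_E(\cdot|s)-\int Q(s,\cdot)\,d\pi_E(\cdot|s')\Big|\\
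&\le L_QL_\pi\operatorname{dist}(s,s').
\end{aligned}\tag{9}
$$

Taking expectations yields $(1-\gamma)|I(x)|\le L_QL_\pi\sigma_b^x$. ∎

### A.2. Proof of Corollary 2

Identity (8) uses no smoothness. We may assume $\sigma_b^x<\infty$. Then $Q(s',a)$ is integrable, since it differs from $Q(s,a)$ by at most $L\operatorname{dist}(s,s')$. As $s$ and $s'$ have the same law, $\mathbb E\,V(s)=\mathbb E\,V(s')=\mathbb E\,Q(s',a)$. Hence

$$
(1-\gamma)|I(x)|=\big|\mathbb E[Q(s',a)-Q(s,a)]\big|\le L\,\sigma_b^x.\qquad∎
$$

### A.3. Comparison of the Two Proofs

Two facts are common to both proofs. Identity (6) is the commutation of belief and transition observed by Liotet et al. Identity (8) is what their delayed performance difference lemma gives for $\tilde\pi$. The savings lie in how these facts are reached and used.

| Task | Liotet et al. (2022) | Appendix A.1 |
|---|---|---|
| Reduce the gap to one step | Add and subtract a backup, use the delayed Bellman equation, derive a recursion and unroll it | Integrate $V$ against (7) |
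| Commute belief and transition | Observe it for integer $\Delta$, compute it for $\Delta\in(0,1)$, leave other delays to the reader | Regroup one product, for all $\Delta>0$ |
| Bound the one-step loss | Prove three propositions on $\mathcal W$, for means, images of measures and $Q$ functions | Use the definition of $\mathcal W$ |
| Handle the mixture $\tilde\pi$ | Estimate $\mathcal W(\pi_E,\tilde\pi)$ by exchanging a supremum and an integral | Condition on $s'$, so no mixture remains |

## B. Unbounded Rewards

This appendix concerns only the integrability convention and is not used in Appendix A.

Put $v_t=\mathbb E\int V\,db_{x_t}$. Unrolling the recursion of Liotet et al. discards the remainder $\gamma^n\,\mathbb E\,I(x_n)$. When the imitator's return converges, this amounts to assuming $\gamma^nv_n\to0$. Our draw covers that situation too.

**Proposition 3.** *Keep the Lipschitz hypotheses of Theorem 1, but require the integrability of Section 3 only with $y=x_t$, for each fixed $t$. If the series defining $V^{\tilde\pi}(x)$ converges and $\gamma^nv_n\to0$, then the conclusion of Theorem 1 holds.*

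*Proof.* Make the draw of Appendix A.1 with $y=x_t$, and let $\sigma_t=\mathbb E\operatorname{dist}(s,s')$. By (6), $\mathbb E\,V(s^+)=v_{t+1}$. Then (1) and (9) give

$$
\big|v_t-\gamma v_{t+1}-\mathbb E\,\tilde r(x_t,u_t)\big|\le L_QL_\pi\sigma_t.
$$

Multiply by $\gamma^t$, sum over $t<n$ and let $n\to\infty$, noting that $\sum_t\gamma^t\sigma_t=\sigma_b^x/(1-\gamma)$. ∎

Without any such condition, the bound can fail.

**Proposition 4.** *There is a Lipschitz MDP in which every return converges absolutely, $\pi_E$ and $Q$ are $1$-LC, and $I(x)>\sigma_b^x/(1-\gamma)$ for $\Delta=1$ and some $x$.*

*Proof.* Take $\gamma=1/4$, states $(w,c,h)\in[0,\infty)^3$ and real actions. With $\xi$ uniform on $[2,3]$, set

$$
r=\min\{w,c\},\qquad w^+=4(w-r),\qquad c^+=8c+\max\{0,\,1-|h-a|\},\qquad h^+=\xi h.
$$

These maps are Lipschitz uniformly in $\xi$, so the MDP is Lipschitz. Rewards are nonnegative, and every trajectory satisfies

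$$
\sum_{t<n}4^{-t}r_t=w_0-4^{-n}w_n\le w_0.
$$

The expert plays $a=h$. After any first action, it ensures $c_t\ge8^{t-2}$ for $t\ge2$, while $w_t\le4^tw_0$. Thus $w_t$ is eventually zero, and $Q((w,c,h),a)=w$.

Start the imitator at $x=((17,0,8),0)$. Then $h_{-1}=8$, and the current state has $w_0=68$ and $c_0=0$. Given $x_t$, the coordinate $h_t$ and the action $u_t$ are independent and uniform on an interval of length $h_{t-1}\in[8\cdot2^t,\,8\cdot3^t]$. Therefore

$$
\mathbb P\big(|h_t-u_t|<1\text{ for some }t\ge0\big)\le\sum_{t\ge0}\frac{2}{8\cdot2^t}=\frac12.
$$

Outside this event, $c_t$ stays zero and no reward is collected. Hence $V^{\tilde\pi}(x)\le34$ and $I(x)\ge34$.

Two samples of $b_{x_t}$ differ only in their last coordinate, by at most $8\cdot3^t$. It follows that

$$
\frac{\sigma_b^x}{1-\gamma}\le\sum_{t\ge0}8\,(3/4)^t=32<I(x).\qquad∎
$$
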